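# Learning the First Decision of an Optimal Dynamic Treatment Rule Without Learning the Second

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a two time-point trial with $n$ participants, fair-coin treatments, a binary outcome, $K\ge2$ baseline strata and an intermediate covariate with $S\ge2$ levels. In sequential super-learning, the error of the fitted second rule limits the rate for the first rule. We determine how much of this limitation is intrinsic. Suppose that the second and first time point blip functions are at least $h>0$ and $\gamma$ in absolute value, where $0<\gamma<(1-h)/2$. The minimax loss-based dissimilarity of the second rule has order $\min\{1,KS/n\}$, as does that of the exact best response to a fitted second rule. If no level of the intermediate covariate has conditional probability above $B/S$, the minimax order for the first rule is instead $\min\{1,KS^{1-1/k}/n\}$, for all $\gamma$ outside a countable set. The integer $k=k(h,\gamma,B)$ is the degree in an explicit polynomial approximation problem. For example, $k=2$ when $h=0.2$, $\gamma=0.1$ and $B=1$. Without the bound on covariate probabilities, the order is $\min\{1,KS/(n\log S)\}$. With the bound but no first time point margin, we find the exact limiting minimax dissimilarity of randomized estimators when $n/K$ lies well between consecutive thresholds $S^{1-1/k}$.

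**Keywords:** dynamic treatment; margin condition; minimax lower bound; polynomial approximation; super-learning

## 1 Introduction

Consider a trial in which each participant is randomized twice, with covariates recorded before each randomization. The optimal first treatment is the one that gives the best mean outcome when the second treatment is chosen optimally. This definition suggests estimating the two rules in reverse order. Luedtke and van der Laan [1] do so with a super-learner at each time point. They note, in their Section 3.2 and again in their discussion, that the rate of an earlier fit is then limited by the rates of the fits plugged into it.

In this article, we ask whether that limitation belongs to the method or to the problem. The question matters when first line treatment must be chosen now, while second line decisions will be made later with more data. For discrete covariates we answer it with matching upper and lower bounds.

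### 1.1 State of the art

Backward recursion underlies the methods of Murphy [2] and Robins [3], the backward outcome weighted learning of Zhao et al. [4], and the doubly robust policy learning of Sakaguchi [5]. The first time point target depends on the absolute value of the second time point blip. Robins [3] and Chakraborty et al. [6] study the resulting nonregularity, and Laber et al. [7] model the conditional distribution of the blip. These methods all start from a fit at the second time point. Sparse sampling [8] finds a good first action at a cost independent of the number of states, but it needs a simulator that can restart from a chosen state.

The closest work in spirit is that of Kong and Valiant [9] and Kong et al. [10]. In linear models with suitable covariate distributions, they estimate the performance of the best predictor or policy from too few observations to learn it.

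Our tools come from the estimation of nonsmooth functionals. The pairing of polynomial approximation with moment matching is due to Lepski et al. [11]; see also [12, 13]. Poisson moment matching appears in [14, 15], and the threshold $S^{1-1/k}$ is familiar from the estimation of Rényi entropy of integer order $k$ [16]. The total variation distance between two distributions on $S$ points can be estimated to constant accuracy from order $S/\log S$ observations [17, 18]. We use that result for the upper bound in Theorem 4. The corresponding lower bound adapts the size-biasing and Chebyshev devices of Wu and Yang [19] so that the margin conditions hold.

### 1.2 Learning the first rule directly

Under margin conditions at both time points, we obtain the following minimax orders, each truncated at one. The theorems give the precise conditions.

| Object | Order | Result |
|---|---|---|
| Second rule, or best response to a fitted second rule | $KS/n$ | Theorem 1 |
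| First rule, covariate probabilities at most $B/S$ | $KS^{1-1/k}/n$ | Theorem 2 |
| First rule, unrestricted covariate distribution | $KS/(n\log S)$ | Theorem 4 |

Thus the first rule can be learned polynomially faster than the second. The numerical values of the margins, which affect only the constant at the second time point, determine the exponent at the first. To our knowledge, neither this separation nor these minimax rates have been established before for dynamic treatment rules.

### 1.3 Organization of article

Section 2 formulates the problem and gives the rate for sequential learning. Section 3 constructs an estimator of the first rule that uses no fitted second rule. Section 4 gives the minimax rates, and Section 5 closes with a discussion. Proofs are in the appendix.

## 2 Formulation of the first time point estimation problem

### 2.1 Parameter of interest

We observe $n$ i.i.d. copies of $O=(X,A(0),Z,A(1),Y)\sim P_0$. Here $X\in\{1,\dots,K\}$ and $Z\in\{1,\dots,S\}$, with $K,S\ge2$. Each treatment is a fair coin independent of the past, $Y$ is binary, and there is no censoring. In the notation of [1], $V(0)=X$ and $V(1)=(X,Z)$. For instance, $Z$ may be a vector of $q$ binary tailoring variables, so that $S=2^q$.

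Write $p(x)=P_0(X=x)$ and $p(z\mid x,a)=P_0(Z=z\mid X=x,A(0)=a)$. Let $\mu(x,a,z,a')$ be the conditional mean of $Y$. Define

$$\bar Q_{20}(x,a,z)=\mu(x,a,z,1)-\mu(x,a,z,0),$$

$$v(x,a)=\sum_zp(z\mid x,a)\max_{a'}\mu(x,a,z,a'),\qquad \bar Q_{10}(x)=v(x,1)-v(x,0).$$

On cells of probability zero we set $\bar Q_{20}=1$. The optimal rules are $d_{0,A(0)}=I(\bar Q_{10}>0)$ and $d_{0,A(1)}=I(\bar Q_{20}>0)$. We measure error by the loss-based dissimilarities in Theorem 4 of [1]:

$$
\begin{aligned}
R_1(d)&=\sum_xp(x)\,|\bar Q_{10}(x)|\,I\{d(x)\ne d_{0,A(0)}(x)\},\\
R_2(d)&=\sum_xp(x)\sum_{a,z}p(z\mid x,a)\,|\bar Q_{20}(x,a,z)|\,I\{d(x,a,z)\ne d_{0,A(1)}(x,a,z)\}.
\end{aligned}\tag{1}
$$

For $0\le h<1$, $\gamma\ge0$ and $1\le B\le\infty$, let $\mathcal M(h,\gamma,B)$ contain all such distributions that satisfy the following conditions.

- **M1** $|\bar Q_{20}|\ge h$.
- **M2** $|\bar Q_{10}|\ge\gamma$.
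- **M3** $p(z\mid x,a)\le B/S$ for all $x,a,z$.

When $h>0$, M1 implies the margin condition A4 of [1]. Condition M2 is its first time point analogue. Condition M3 makes $Z$ uniform when $B=1$ and is vacuous when $B=\infty$. The distribution of $X$ is unrestricted.

Our main object is

$$\mathcal R_n(h,\gamma,B)=\inf_{d_n}\ \sup_{P_0\in\mathcal M(h,\gamma,B)}E\,R_1(d_n).$$

Estimators may be randomized and may depend on the model. Unless otherwise stated, positive constants $c,C$ and those implicit in $\asymp$ depend only on $(h,\gamma,B)$. They never depend on $n$, $K$ or $S$.

### 2.2 Sequential learning of the first rule

For a second time point rule $d$, let $\mathrm{BR}(d)$ be a first time point rule that maximizes the true mean outcome when followed by $d$, with ties broken arbitrarily. This best response is the target of the first time point losses in Section 4 of [1] once $d$ is plugged in. A sequential learner would return it if it knew its first time point risk exactly and could choose among all rules.

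**Theorem 1**—*Let $0<h<1$, $0<\gamma<(1-h)/2$ and $1\le B\le\infty$. With infima over estimators of the second time point rule and suprema over $\mathcal M(h,\gamma,B)$,*

$$\inf_{d_n}\sup_{P_0}E\,R_1(\mathrm{BR}(d_n))\ \asymp\ \inf_{d_n}\sup_{P_0}E\,R_2(d_n)\ \asymp\ \min\Big\{1,\frac{KS}{n}\Big\}.$$

There are $2^{2KS}$ second time point rules. Hence $KS/n$ has the order of the logarithm of the number of candidates divided by $n$, which is the remainder in the oracle inequality of [1]. Theorem 1 shows that no choice of second time point fit keeps this remainder from reaching the first time point target.

## 3 Direct estimation of the first time point blip

### 3.1 An approximation problem

Fix $(x,a)$. Put $\lambda_z=S\,p(z\mid x,a)$ and $t_z=\bar Q_{20}(x,a,z)$, and let $\nu_{x,a}$ give mass $1/S$ to each pair $(\lambda_z,t_z)$. Because $A(1)$ is a fair coin,

$$v(x,a)=E[Y\mid X=x,A(0)=a]+\tfrac12F(\nu_{x,a}),\qquad F(\nu)=\int\lambda|t|\,d\nu.\tag{2}$$

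The functional $F$ is unchanged if the levels of $Z$ are relabeled. Estimating it therefore need not involve finding which levels benefit from treatment.

Suppose that $B<\infty$, and let $T_h=\{t:h\le|t|\le1\}$. Let $\mathcal N$ be the set of probability measures on $[0,B]\times T_h$ with $\int\lambda\,d\nu=1$. Under M1 and M3, $\nu_{x,a}\in\mathcal N$. For $k\ge1$ define

$$\mathcal P_k=\operatorname{span}\{\lambda^it^j:0\le j\le i\le k\},\qquad
\Delta_k=\inf_{\pi\in\mathcal P_k}\ \sup_{\nu\in\mathcal N}\Big|F(\nu)-\int\pi\,d\nu\Big|,\tag{3}$$

and for $\gamma>0$ define

$$k(h,\gamma,B)=\min\{k\ge1:\Delta_k<\gamma\}.$$

Two measures *agree on* $\mathcal P_k$ if they give the same integral to each of its elements.

**Lemma 1**—*Let $0\le h<1$ and $1\le B<\infty$.*

*(a) The infimum in (3) is attained. The maximum of $F(\nu_+)-F(\nu_-)$ over pairs $\nu_\pm\in\mathcal N$ that agree on $\mathcal P_k$ is attained and equals $2\Delta_k$.*

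*(b) The sequence $\Delta_k$ is positive and nonincreasing, tends to zero, and has $\Delta_1=(1-h)/2$.*

*(c) If $B=1$, then $\Delta_k$ is the error of best uniform approximation of $|t|$ on $T_h$ by polynomials of degree at most $k$. In this case $\Delta_{2j}=\Delta_{2j+1}>\Delta_{2j+2}$ for $j\ge1$, and $\Delta_2=(1-h)^2/\{8(1+h)\}$.*

*(d) If $0<\gamma<(1-h)/2$, then $c\sqrt B\le k(h,\gamma,B)\le C\sqrt B$, where $c,C$ depend only on $(h,\gamma)$.*

### 3.2 The estimator

Let $\xi=(2A(1)-1)(2Y-1)$. Its conditional mean given $(X,A(0),Z)$ is $\bar Q_{20}$. Consider the $N$ participants with $(X,A(0))=(x,a)$. For $1\le i\le N$ and $0\le j\le i$, let $U_{ij}$ be the average, over ordered tuples $(r_1,\dots,r_i)$ of distinct participants in this group, of

$$S^{i-1}\,I(Z_{r_1}=\dots=Z_{r_i})\,\xi_{r_1}\cdots\xi_{r_j}.\tag{4}$$

Set $U_{00}=1$. Given $N$, the statistic $U_{ij}$ is unbiased for $\int\lambda^it^j\,d\nu_{x,a}$.

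**Algorithm 1** (degree $k$ estimation of $\bar Q_{10}$)

1. Choose a minimizer $\pi=\sum c_{ij}\lambda^it^j$ in (3).
2. For each $(x,a)$ with $N\ge kS^{1-1/k}$, set $v_n(x,a)=\bar Y+\frac12\sum c_{ij}U_{ij}$, where $\bar Y$ is the group's mean outcome. For other groups set $v_n(x,a)=0$.
3. Return $Q_n(x)=v_n(x,1)-v_n(x,0)$.

**Lemma 2**—*Suppose that M1 and M3 hold with $B<\infty$. For each $x$ with $p(x)>0$ there is a number $Q^\pi(x)$ such that*

$$|Q^\pi(x)-\bar Q_{10}(x)|\le\Delta_k,\qquad E\{Q_n(x)-Q^\pi(x)\}^2\le\frac{C\,S^{1-1/k}}{n\,p(x)},$$

*where $C$ depends only on $(h,B,k)$.*

**Example 1**—Pairs of participants. If $B=1$ and $k=2$, we may take $\pi=(\lambda^2t^2+h)/(1+h)+\Delta_2$. Up to a constant common to both arms, the estimate in step 2 is

$$\bar Y+\frac{S}{2(1+h)N(N-1)}\sum_{r\ne s}I(Z_r=Z_s)\,\xi_r\xi_s .$$

An initial treatment receives credit when participants with the same intermediate covariate agree about which second treatment works. □

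## 4 Minimax rates for the first time point rule

### 4.1 Bounded covariate probabilities

We now state the main result.

**Theorem 2**—*Let $0\le h<1$, $0<\gamma\le1-h$, $1\le B<\infty$ and $k=k(h,\gamma,B)$. The rule $d_n=I(Q_n>0)$ satisfies*

$$\sup_{P_0\in\mathcal M(h,\gamma,B)}E\,R_1(d_n)\le C\min\Big\{1,\frac{KS^{1-1/k}}{n}\Big\}.$$

*If $\gamma\notin\{\Delta_1,\Delta_2,\dots\}$, then this order is optimal:*

$$\mathcal R_n(h,\gamma,B)\asymp\min\Big\{1,\frac{KS^{1-1/k}}{n}\Big\}.$$

Suppose that the conditions of Theorem 1 also hold and that $KS^{1-1/k}\ll n\le KS$. Then the first rule can be estimated consistently, uniformly over the model, although the second cannot. For $B=1$, Lemma 1 shows that the exponent of $S$ passes through exactly the values $0,\frac12,\frac34,\frac56,\dots$ as $\gamma$ decreases.

**Example 1 (continued)**—Let $h=0.2$ and $B=1$. Then $\Delta_1=2/5$ and $\Delta_2=1/15$. For every $\gamma\in(1/15,2/5)$, the estimator based on pairs attains the minimax order $\min\{1,K\sqrt S/n\}$. □

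The separation also appears in the exponent of $n$ within a single infinite-dimensional model.

**Corollary 1**—*Let $0<h<1$, $1\le B<\infty$ and $0<\gamma<(1-h)/2$, with $\gamma\notin\{\Delta_1,\Delta_2,\dots\}$. Put $k=k(h,\gamma,B)$ and fix $\alpha,\beta>0$. Let $X$ range over the positive integers, subject to $P_0(X>x)\le x^{-\alpha}$. In stratum $x$, let $Z$ have $S=\lceil x^\beta\rceil$ levels, and impose M1–M3. The minimax rate for the first rule is*

$$n^{-\alpha/\{\alpha+1+\beta(1-1/k)\}},$$

*whereas both minimax quantities in Theorem 1 have the slower rate $n^{-\alpha/(\alpha+1+\beta)}$. Constants may also depend on $(\alpha,\beta)$.*

### 4.2 No margin at the first time point

When M2 is dropped, the numbers $\Delta_k$ give the exact limiting minimax dissimilarity.

**Theorem 3**—*Fix $0\le h<1$, $1\le B<\infty$ and $k\ge1$. For a constant $C$ depending only on $(h,B,k)$,*

$$\mathcal R_n(h,0,B)\le\frac{\Delta_k}{2}+C\sqrt{\frac{KS^{1-1/k}}{n}}.$$

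*Along any sequence with $S\to\infty$ and $n/K=o(S^{1-1/(k+1)})$, we have $\liminf\mathcal R_n(h,0,B)\ge\Delta_k/2$. Consequently,*

$$\mathcal R_n(h,0,B)\to\Delta_k/2\qquad\text{whenever}\qquad S^{1-1/k}\ll n/K\ll S^{1-1/(k+1)}.$$

In Example 1 the limit is $1/5$ for $1\ll n/K\ll S^{1/2}$. It drops to $1/30$ for $S^{1/2}\ll n/K\ll S^{3/4}$. The upper bound uses a randomized choice of the kind Manski [20] derived for partially identified treatment effects.

### 4.3 Unrestricted covariate distributions

By Lemma 1(d), the saving in the exponent has order $B^{-1/2}$. Without M3, exactly a logarithmic saving remains.

**Theorem 4**—*If $0\le h<1$ and $0<\gamma<(1-h)/2$, then*

$$\mathcal R_n(h,\gamma,\infty)\asymp\min\Big\{1,\frac{KS}{n\log S}\Big\}.$$

We close this section by showing that no saving can be guaranteed from the size of a second time point library alone.

**Example 2**—One relevant marker. Let $0<h<1$ and $0<\gamma\le(1-h)/2$, and let $Z$ be uniform on $\{-1,1\}^J$ with $J\ge4$. Suppose that M1 and M2 hold, and that in each stratum the optimal second rule is known to be $I(Z_j=1)$ for some $j$. A library of $J^K$ rules then contains the optimum. Every estimator of the first rule has worst-case expected dissimilarity at least $c\min\{1,\log(J^K)/n\}$. □

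## 5 Discussion

This article has located the limit of improvement over sequential learning for trials with discrete covariates. Under the margin conditions of Theorem 1, the sequential target pays for all $S$ levels of the intermediate covariate. The first rule itself costs $S/\log S$ in general and $S^{1-1/k}$ under bounded covariate probabilities.

These results concern the first rule as judged under optimal continuation. They do not claim a faster rate for the mean outcome when both rules are fitted from the same data. We have not determined the order at the values $\gamma=\Delta_j$, where Theorem 2 gives only the upper bound. Algorithm 1 takes $h$, $B$ and $k$ as inputs, and its constants may be large when $k$ is large. Adaptation to these inputs, continuous covariates and additional time points remain for future work.

## Appendix

The *contribution* of stratum $x$ is the expectation of the term indexed by $x$ in (1). Under a prior, we also average over the prior. Each contribution is at most $2p(x)$.

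To establish an order $\min\{1,KD/n\}$, it suffices to prove two statements.

- **(U)** For some estimator, each stratum contributes at most $CD/n$.
- **(L)** For some prior on the laws given $X$, every estimator has contribution at least $c\,p(x)$ in each stratum with $p(x)\le cD/n$.

Indeed, (U) can be summed over strata. For (L), give mass $\min\{1/K,cD/n\}$ to each of $K-1\ge K/2$ strata and the remaining mass to the last.

We will also use

$$E\frac1{N+1}\le\frac1{nw}\qquad\text{for }N\sim\mathrm{Binomial}(n,w).\tag{5}$$

### A Sequential learning

**Proof of Theorem 1.** Let $v^d(x,a)\le v(x,a)$ be the mean outcome in stratum $x$ under treatment $a$ followed by rule $d$. If $\mathrm{BR}(d)$ selects $a$ and the optimal choice is $a^*$, then

$$v(x,a^*)-v(x,a)\le v(x,a^*)-v^d(x,a)\le v(x,a^*)-v^d(x,a^*).$$

Since $R_2(d)=\sum_xp(x)\sum_a\{v(x,a)-v^d(x,a)\}$, it follows that $R_1(\mathrm{BR}(d))\le R_2(d)$, stratum by stratum. It is therefore enough to prove (U) for $R_2$ and (L) for $R_1\circ\mathrm{BR}$, with $D=S$.

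For (U), treat in cell $(x,a,z)$ if the sum of the $\xi$'s in that cell is positive. Given the cell count $N$, Hoeffding's inequality bounds the error probability by $e^{-Nh^2/2}\le C/(N+1)$. The cell has probability $w=p(x)p(z\mid x,a)/2$ and weight at most $2w$ in (1). By (5), each of the $2S$ cells in a stratum contributes at most $C/n$.

For (L), let $\rho=(1-h)/2-\gamma>0$ and make $Z$ uniform. In each stratum draw independent fair signs $\sigma_{az}$, and set

$$\mu(x,1,z,a')=\tfrac12+\tfrac12(2a'-1)\sigma_{1z},\qquad
\mu(x,0,z,a')=\tfrac12+\rho+\tfrac h2(2a'-1)\sigma_{0z}.$$

These means lie in $[0,1]$. We have $v(x,1)=1$ and $v(x,0)=1-\gamma$, so M1–M3 hold and $\bar Q_{10}=\gamma$. With $s_{az}=2d_n(x,a,z)-1$,

$$v^{d_n}(x,1)-v^{d_n}(x,0)=-\rho+\frac1{2S}\sum_z(s_{1z}\sigma_{1z}-h\,s_{0z}\sigma_{0z}).$$

Suppose that the stratum has $N$ observations. The observed cells add at most $N/(2S)$ to the right side. Given the data and the estimator's randomization, the signs of the other cells are still independent and fair, so their total is symmetric about zero. If $N<2\rho S$, the best response is therefore wrong with conditional probability at least $1/2$.

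If $p(x)\le\rho S/n$, Markov's inequality gives $P(N<2\rho S)\ge1/2$. The contribution is then at least $\gamma p(x)/4$. □

### B The approximation problem

Let $\kappa_s$ denote the law of $s$ times a fair sign. We first construct a pair of measures needed for Lemma 1(d) and Theorem 4.

**Lemma 3**—*For $R>4$ and an integer $l\ge1$, there are probability measures $\nu_\pm$ on $[0,R(1+l^2)]\times T_h$ that agree on $\mathcal P_l$, have $\int\lambda\,d\nu_\pm=1$, and satisfy*

$$F(\nu_+)-F(\nu_-)\ge(1-h)\frac{R-4}{R+4}.$$

**Proof.** Let $I=[R,R(1+l^2)]$. The affine map of $I$ onto $[-1,1]$ sends $1$ to a point of absolute value at most $1+2/l^2\le\cosh(2/l)$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $l$ satisfies

$$|q(1)|\le\cosh(2)\sup_I|q|\le4\sup_I|q|.$$

The Hahn–Banach and Riesz theorems give a signed measure $\sigma_0$ on $I$, of total variation norm at most 4, with $\int q\,d\sigma_0=q(1)$ for all such $q$.

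Let $\sigma=\lambda^{-1}\sigma_0$, with Jordan parts $\sigma_\pm$. Its norm is at most $4/R$, and $\int\lambda^i\,d\sigma=1$ for $1\le i\le l$. Thus the positive measures $\rho_+=\delta_1+\sigma_-$ and $\rho_-=\sigma_+$ have equal moments of orders $1,\dots,l$. Their total masses $w_\pm$ satisfy $w_+-w_-\ge1-4/R$ and $w_++w_-\le1+4/R$.

Define probability measures

$$\omega_+=\frac{\rho_+\otimes\kappa_1+\rho_-\otimes\kappa_h}{w_++w_-},\qquad
\omega_-=\frac{\rho_+\otimes\kappa_h+\rho_-\otimes\kappa_1}{w_++w_-}.$$

Both are supported on $\lambda\ge1$, so $\lambda^{-1}\omega_\pm$ have mass at most one. Complete these to probability measures $\nu_\pm$ by adding mass at $(\lambda,t)=(0,1)$.

Under both measures, the integrals of $1$, $\lambda$ and $\lambda t$ are $1$, $1$ and $0$. For $2\le i\le l$, the difference between the integrals of $\lambda^it^j$ has the factor $\int\lambda^{i-1}d(\rho_+-\rho_-)=0$. Finally,

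$$F(\nu_+)-F(\nu_-)=(1-h)\frac{w_+-w_-}{w_++w_-}\ge(1-h)\frac{R-4}{R+4}.\qquad\square$$

**Proof of Lemma 1.** Let $E_k$ be the error of best uniform approximation of $|t|$ on $T_h$ by polynomials of degree at most $k$. The set $\mathcal N$ contains every point mass at $(1,t)$ with $t\in T_h$. Hence $\Delta_k\ge E_k>0$.

(a) The set $\mathcal N$ is convex and weakly compact. The maps $\nu\mapsto\int\pi\,d\nu$, for $\pi\in\mathcal P_k$, form a finite-dimensional subspace $W$ of $C(\mathcal N)$. The number $\Delta_k$ is the distance from $F$ to $W$, and so is attained. The triangle inequality bounds $F(\nu_+)-F(\nu_-)$ by $2\Delta_k$ for pairs that agree on $\mathcal P_k$.

Conversely, the Hahn–Banach and Riesz theorems give a signed measure on $\mathcal N$ of norm one that annihilates $W$ and integrates $F$ to $\Delta_k$. Because $W$ contains the constants, each Jordan part has mass $1/2$. Averaging $\nu$ over the two normalized parts gives the required $\nu_\pm$.

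(b) Monotonicity is immediate. Since $h\le F\le1$, a constant approximates $F$ within $(1-h)/2$. The pair $\delta_1\otimes\kappa_1$, $\delta_1\otimes\kappa_h$ agrees on $\mathcal P_1$ and shows that $\Delta_1=(1-h)/2$.

For integers $r,s\ge1$, write $\lambda=B\sin^2\theta$ and put

$$\psi(\lambda)=\frac{\sin^2(r\theta)}{r^2\sin^2\theta}.$$

This is a polynomial in $\lambda$ of degree $r-1$ with $\psi(0)=1$. On $[0,B]$ it satisfies $0\le\psi\le1$ and $\lambda\psi\le B/r^2$.

Let $q$ attain $E_s$, and set $\pi=\lambda(1-\psi)^sq(t)$. Every power of $\lambda$ in $\pi$ lies between $s+1$ and $rs$, so $\pi\in\mathcal P_{rs}$. Moreover,

$$\big|\lambda|t|-\pi\big|\le\lambda\{1-(1-\psi)^s\}+\lambda E_s\le sB/r^2+\lambda E_s.$$

Integrating gives

$$\Delta_{rs}\le E_s+sB/r^2.\tag{6}$$

Since $E_s\to0$ by the Weierstrass theorem, $\Delta_k\to0$.

(c) If $B=1$, then $\lambda=1$ almost surely under every $\nu\in\mathcal N$, so $\Delta_k=E_k$. By symmetrization, $E_{2j}=E_{2j+1}$ is the error of best degree $j$ approximation of $\sqrt u$ on $[h^2,1]$.

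If this error were the same at degrees $j$ and $j+1$, the alternation theorem would give the degree $j$ error function at least $j+2$ zeros in $(h^2,1)$. By Rolle's theorem the $(j+1)$th derivative of $\sqrt u$ would then vanish somewhere, which is false.

For $j=1$, concavity makes the best error half the largest gap above the chord. At $u=t^2$, with $h\le t\le1$, the gap is

$$t-\frac{t^2+h}{1+h}=\frac{(t-h)(1-t)}{1+h}.$$

Its maximum is $(1-h)^2/\{4(1+h)\}$. This gives $\Delta_2$ and the polynomial in Example 1.

(d) Choose $s$ with $E_s<\gamma/2$ and take $r=\lceil\sqrt{2sB/\gamma}\rceil$. By (6), $k(h,\gamma,B)\le rs\le C\sqrt B$. For the other direction, choose $R>4$ with

$$\Delta':=\frac{1-h}{2}\cdot\frac{R-4}{R+4}>\gamma.\tag{7}$$

If $R(1+k^2)\le B$, then Lemma 3 and part (a) give $\Delta_k>\gamma$. Hence $k=k(h,\gamma,B)$ satisfies $2Rk^2\ge R(1+k^2)>B$. □

### C Upper bounds

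Write $D_k=S^{1-1/k}$.

**Proof of Lemma 2.** Fix $(x,a)$ and put

$$v^\pi(x,a)=E[Y\mid X=x,A(0)=a]+\tfrac12\int\pi\,d\nu_{x,a}.$$

By (2) and (3), $|v^\pi-v|\le\Delta_k/2$. Thus $Q^\pi(x)=v^\pi(x,1)-v^\pi(x,0)$ satisfies the first claim.

Condition on the group size $N$, and first suppose that $N\ge kD_k$. Then $v_n$ is unbiased for $v^\pi$. Two terms of the form (4) with no participant in common are independent. If they share $l\ge1$ participants, their product vanishes unless all $2i-l$ participants have the same $Z$. The two terms have equal means, so their covariance is at most

$$S^{2i-2}\sum_zp(z\mid x,a)^{2i-l}\le B^{2i-l-1}S^{l-1}.$$

The fraction of pairs of tuples sharing $l$ participants is at most $\binom il(i/N)^l$. Also $S^{l-1}\le D_k^l$ for $l\le k$. Therefore

$$\operatorname{Var}(U_{ij}\mid N)\le C\sum_{l=1}^i(D_k/N)^l\le CD_k/N.$$

Together with $\operatorname{Var}(\bar Y\mid N)\le1/N$, this gives

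$$E\{(v_n-v^\pi)^2\mid N\}\le CD_k/(N+1).$$

The same bound holds for $N<kD_k$, because then $v_n=0$ and $|v^\pi|\le2$. Apply (5) with $w=p(x)/2$ in each arm. □

**Upper bound in Theorem 2.** An error in stratum $x$ requires $|Q_n(x)-Q^\pi(x)|\ge\gamma-\Delta_k>0$. By Lemma 2 and Markov's inequality, this has probability at most $CD_k/\{np(x)\}$. Since $|\bar Q_{10}|\le1$, (U) holds with $D=D_k$. □

**Upper bound in Theorem 3.** Let $\phi(y)$ be $1/2+y/(2\Delta_k)$, truncated to $[0,1]$. Set $d_n(x)=1$ with probability $\phi(Q_n(x))$. If $Q=\bar Q_{10}(x)\ge0$, then $Q^\pi(x)\ge Q-\Delta_k$, so

$$Q\{1-\phi(Q^\pi(x))\}\le Q\Big(1-\frac{Q}{2\Delta_k}\Big)_+\le\frac{\Delta_k}2.$$

The case $Q<0$ is symmetric. Because $\phi$ is Lipschitz, Lemma 2 bounds the contribution of $x$ by $p(x)\Delta_k/2+C\sqrt{p(x)D_k/n}$. Sum over $x$, using $\sum_x\sqrt{p(x)}\le\sqrt K$. □

**Upper bound in Theorem 4.** We use the following result of Valiant and Valiant [17]; see also [18]. For every $\varepsilon>0$ there is a $C_\varepsilon$ such that, for all $S\ge2$, the total variation distance between two unknown distributions on $2S$ points can be estimated within $\varepsilon$, with probability at least $9/10$, from $\lceil C_\varepsilon S/\log S\rceil$ independent draws from each.

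Within group $(x,a)$, the total variation distance between the laws of $(Z,\xi)$ and $(Z,-\xi)$ is exactly $F(\nu_{x,a})$. We obtain independent samples from these two laws by splitting the observations. By (2), a block of $m_0\le CS/\log S$ observations therefore estimates $v(x,a)$ within $\gamma/3$ with probability at least $3/4$.

Take the median over $\lfloor N/m_0\rfloor$ disjoint blocks, or zero if there are none. By Hoeffding's inequality, its error exceeds $\gamma/3$ with probability at most

$$\exp(-\lfloor N/m_0\rfloor/8)\le Cm_0/(N+1).$$

Select the arm with the larger estimate. By M2, this choice is correct when both errors are at most $\gamma/3$. Now (5) gives (U) with $D=S/\log S$. □

### D Lower bounds

A *stratum law* is a law of $(A(0),Z,A(1),Y)$ given $X=x$. Call two priors $\Pi_\pm$ on stratum laws a *$(g,m,\tau)$-pair* if:

- $\pm\bar Q_{10}\ge g$ almost surely under $\Pi_\pm$; and
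- the two marginal laws of $m$ observations, i.i.d. given the stratum law, are within total variation distance $\tau$.

Suppose that $g>0$. Independently in each stratum, draw a fair sign and then a law from the corresponding prior. Given all values of $X$, the other strata carry no information about the sign at $x$. If stratum $x$ has at most $m$ observations, every estimator errs there with probability at least $(1-\tau)/2$. By Markov's inequality, its contribution is at least

$$g\,p(x)\,\frac{1-\tau}{2}\Big(1-\frac{np(x)}{m+1}\Big).\tag{8}$$

There is always a $(1-h,0,0)$-pair satisfying M1 and M3. Make $Z$ uniform, and let the outcome means under $A(1)=0,1$ be $(0,1)$ in one arm and $(0,h)$ in the other. Exchanging the arms gives the second law. We call this the *trivial pair*.

**Lemma 4**—*Let $M\ge1$. Let $\nu_\pm$ be probability measures on $[0,M]\times T_h$ that agree on $\mathcal P_l$, have $\int\lambda\,d\nu_\pm=1$, and satisfy $F(\nu_+)-F(\nu_-)\ge2\Delta$. For $0<\varepsilon<1$, $S\ge1/\varepsilon$ and an integer $m\ge1$, put*

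$$\tau=2S\sum_{i>l}\frac{(4mM/S)^i}{i!}+\frac{4c_MM}{S\varepsilon^2}+4e^{-m/4},\tag{9}$$

*where $c_M=1$ if $M=1$ and $c_M=1+(\min\{M,2\}-1)^{-2}$ otherwise. If $\tau<1$, there is a $(\Delta-8\varepsilon,m,\tau)$-pair whose laws satisfy M1 and $p(z\mid x,a)\le M/S$.*

**Proof.** *Construction of one arm.* Let $\nu$ be either measure, and put $\lambda_0=\min\{M,2\}$. Give $\lceil\varepsilon S\rceil$ fixed levels the value $(\lambda_z,t_z)=(\lambda_0,1)$. These form a fraction $f\in[\varepsilon,2\varepsilon]$ of the levels. Draw the remaining pairs independently from $\nu$. Set

$$\Lambda=S^{-1}\sum_z\lambda_z,\qquad\Gamma=S^{-1}\sum_z\lambda_z|t_z|.$$

Their means are $1+f(\lambda_0-1)$ and $(1-f)F(\nu)+f\lambda_0$, and each has variance at most $M/S$.

Call the arm *good* if $|\Lambda-E\Lambda|\le\varepsilon(\lambda_0-1)$ and $|\Gamma-E\Gamma|\le\varepsilon$. When $M=1$ the first condition holds almost surely. By Chebyshev's inequality, an arm is good except with probability at most $\delta=c_MM/(S\varepsilon^2)$.

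For a good arm, $1\le\Lambda\le1+3\varepsilon$ and $|\Gamma-F(\nu)|\le5\varepsilon$. Define

$$p(z\mid x,a)=\frac{\lambda_z}{S\Lambda}\le\frac MS,\qquad\mu(x,a,z,a')=\frac{1+(2a'-1)t_z}{2}.$$

Then M1 holds and $v(x,a)=1/2+\Gamma/(2\Lambda)$. Since $\Gamma\le\Lambda$, we also have $|\Gamma/\Lambda-F(\nu)|\le8\varepsilon$.

*The priors.* For $\Pi_+$, build arm 1 from $\nu_+$ and arm 0 independently from $\nu_-$, and condition on both being good. For $\Pi_-$, exchange the measures. Then $\pm\bar Q_{10}\ge\Delta-8\varepsilon$. Conditioning changes each law of the pairs $(\lambda_z,t_z)$ by at most $2\delta$ in total variation.

*A Poisson experiment.* Let $u=2m/S$. For each arm and level, observe two independent Poisson counts with means $u\lambda_z(1\pm t_z)/2$. They represent observations with $\xi=\pm1$. Given $(\lambda,t)$, the probability of counts $(i_1,i_2)$ is

$$\sum_{i_3\ge0}\frac{\{u\lambda(1+t)/2\}^{i_1}\,\{u\lambda(1-t)/2\}^{i_2}\,(-u\lambda)^{i_3}}{i_1!\,i_2!\,i_3!}.$$

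Terms with $i_1+i_2+i_3\le l$ belong to $\mathcal P_l$, and so have equal integrals under $\nu_\pm$. The absolute values of all terms with $i_1+i_2+i_3=i$ sum to $(2u\lambda)^i/i!$. The two mixtures for one level are thus within total variation distance $\sum_{i>l}(2uM)^i/i!$.

Before conditioning, the $2S$ levels of the two arms are independent, and the fixed levels have the same law under both priors. Hence, under $\Pi_\pm$, the laws of all the counts differ by at most the first two terms of (9).

*Return to a fixed sample size.* In a good arm, the total count is Poisson with mean $2m\Lambda\ge2m$. It is at least $m$ except with probability $e^{-m/4}$. Given the total, a random ordering of the counted points is an i.i.d. sample of $(Z,\xi)$.

Under our outcome model, $A(1)$ is independent of $(Z,\xi)$ within an arm, and $Y$ is determined by $(A(1),\xi)$. We can therefore generate $m$ observations by drawing fair coins for the treatments and reading the next point from the selected arm. This procedure does not depend on the parameters. Its output has the correct law whenever both totals are at least $m$. Accounting for failure in two arms under two priors adds $4e^{-m/4}$. □

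For $m\le S$ and $M=B$, the first term in (9) is at most

$$2e^{4B}\,(4Bm/D_{l+1})^{l+1}.\tag{10}$$

**Lower bound in Theorem 2.** If $k=1$, the trivial pair and (8) give (L) with $D=1$.

Suppose that $k\ge2$. By the definition of $k$ and the restriction on $\gamma$, we have $\Delta_{k-1}>\gamma$. Apply Lemma 4 to the measures from Lemma 1(a) of order $l=k-1$, with

$$M=B,\qquad\varepsilon=(\Delta_{k-1}-\gamma)/8,\qquad m=\lfloor c_0D_k\rfloor.$$

Choose $c_0\in(0,1)$ small enough that (10) is at most $1/4$. For $S$ above a constant $S_0$, the other terms in (9) total at most $1/4$. We obtain a $(\gamma,m,1/2)$-pair satisfying M1–M3.

By (8), each stratum with $p(x)\le c_0D_k/(2n)$ contributes at least $\gamma p(x)/8$. This is (L) with $D=D_k$. For $S\le S_0$, the trivial pair gives (L) after decreasing the constant. □

**Lower bound in Theorem 3.** Choose $m\to\infty$ with $n/K=o(m)$ and $m=o(D_{k+1})$. Fix $0<\varepsilon<\Delta_k/8$. Apply Lemma 4 with $l=k$ and $M=B$ to the measures from Lemma 1(a). By (9) and (10), $\tau\to0$.

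Make $X$ uniform and sum (8) over strata. This gives $\liminf\mathcal R_n(h,0,B)\ge(\Delta_k-8\varepsilon)/2$. Let $\varepsilon\downarrow0$. □

**Lower bound in Theorem 4.** Choose $R$ and $\Delta'$ as in (7). Apply Lemma 4 to the measures from Lemma 3, with

$$l=\lceil\log S\rceil,\quad M=R(1+l^2),\quad\varepsilon=\frac{\Delta'-\gamma}{8},\quad m=\Big\lfloor\frac{S}{8e^3Rl}\Big\rfloor.$$

Then $4mM/S\le e^{-3}l$. Since $i!\ge(i/e)^i$, the first term in (9) is at most $2S\sum_{i>l}e^{-2i}\le2/S$. The other terms also tend to zero as $S\to\infty$.

For large $S$ we therefore have a $(\gamma,m,1/2)$-pair, and (8) gives (L) with $D=S/\log S$. The trivial pair handles bounded $S$. □

### E Corollary 1 and Example 2 proofs

**Proof of Corollary 1.** The proofs above establish (U) and (L) one stratum at a time, and they allow $S\ge1$ to vary between strata. They give $D=S^\theta$, where $\theta=1-1/k$ for the first rule and $\theta=1$ for the quantities in Theorem 1.

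For each integer $H\ge1$, summing (U) over $x\le H$ and bounding the other contributions by $2p(x)$ gives the upper bound

$$C\big(H^{1+\beta\theta}/n+H^{-\alpha}\big).$$

For the lower bound, spread mass $(2H)^{-\alpha}$ evenly over $H<x\le2H$ and put the rest at $x=1$. The tail condition holds. If $H^{\alpha+1+\beta\theta}\ge C_0n$ for a large enough constant $C_0$, then (L) applies to all these $H$ strata, and they contribute at least $cH^{-\alpha}$ in total.

Taking $H=\lceil(C_0n)^{1/(\alpha+1+\beta\theta)}\rceil$ matches the two bounds. □

**Proof for Example 2.** Draw $j$ uniformly from $\{1,\dots,J\}$ and set

$$\mu(x,a,z,a')=\{1+(2a'-1)b_az_j\}/2.$$

Take $(b_1,b_0)=(1,h)$ under $\Pi_+$ and $(b_1,b_0)=(h,1)$ under $\Pi_-$. Then $\bar Q_{10}=\pm(1-h)/2$.

Relative to the law with $\mu\equiv1/2$, one observation has likelihood ratio $1+b_{A(0)}\xi Z_j$. Under that law, these ratios have second moment at most 2, and the product of the ratios for two distinct values of $j$ has mean 1. Each mixture of $m$ observations therefore has chi-square divergence at most $2^m/J$ from the corresponding product law. The two mixtures are thus within total variation distance $\sqrt{2^m/J}$ of each other.

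Taking $m=\lfloor\log_2J\rfloor-2$ gives a $((1-h)/2,m,1/2)$-pair. By (8), (L) holds with $D=\log J$. □
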